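\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathcal T}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{How many leaders should two populations with\\ time-delayed coupling have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Hegselmann--Krause populations of sizes $N\ge M$ communicate, with a delay $\tau$, through $k$ and $h$ leaders. For any fixed positive, bounded, continuous influence functions, and data in a fixed ball, we prove that the worst-case consensus time has the least possible order, $\tau$, if and only if $M(M+k)/\tau\lesssim kh\lesssim N^2/\tau$. Thus too many leaders slow consensus down, and about $M/\sqrt\tau$ leaders on each side are optimal up to a constant factor in time when $1\le\tau\le N^2$. For locally Lipschitz functions, if the opinions are scalar or the coupling is constant on the diagonal, we find the exact order of the consensus time in all five parameters. The penalty for excess leaders is then quadratic in $kh\tau/N^2$. For continuous functions in dimension at least two it can be nearly exponential. For two equal populations with influence functions constant on the diagonal, we find the asymptotically exact number of leaders that maximizes the decay rate.
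\end{abstract}

\section{Introduction}

A basic problem about multiagent systems is to understand how the pattern of communication affects the emergence of a common behavior. In opinion formation the reference model is that of Hegselmann and Krause \cite{HK}. When information travels with a delay and the influence functions are positive, consensus is known to occur however long the delay is, see \cite{Has,CoP}. This has been extended to strongly connected networks \cite{CCP} and to several structures with leaders \cite{COP,ChCP}.

This paper concerns the model of Cicolani and Pignotti \cite{CP}. There are two populations with opinions $x_1,\dots,x_N\in\RR^d$ and $y_1,\dots,y_M\in\RR^d$, where $2\le M\le N$. The first $k$ agents of one and the first $h$ agents of the other are \emph{leaders}, with $1\le k<N$ and $1\le h<M$. The remaining agents are \emph{followers}. Only the leaders hear the other population, and they do so with a delay $\tau>0$:
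\begin{equation}\label{model}
\begin{split}
n_i\dot x_i&=\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i)+\mathbf 1_{\{i\le k\}}\sum_{j=1}^h\phi(x_i,y_j^\tau)(y_j^\tau-x_i),\\
n_i^*\dot y_i&=\sum_{j\ne i}\psi^*(y_i,y_j)(y_j-y_i)+\mathbf 1_{\{i\le h\}}\sum_{j=1}^k\phi^*(y_i,x_j^\tau)(x_j^\tau-y_i).
\end{split}
\end{equation}
Here $x_j^\tau(t)=x_j(t-\tau)$ and $y_j^\tau(t)=y_j(t-\tau)$. The normalizations are $n_i=N+h-1$, $n_i^*=M+k-1$ for leaders, and $n_i=N-1$, $n_i^*=M-1$ for followers. Throughout, as in \cite{CP}, the influence functions $\psi,\psi^*,\phi,\phi^*$ are continuous, positive and bounded. The data are continuous histories on $[-\tau,0]$ for the leaders and values at $0$ for the followers.

Let $d(t)$ be the diameter of the set of all opinions at time $t$. Let $\mathcal S(t)$ consist of the leaders' opinions during $[t-\tau,t]$ and the followers' opinions at $t$, and let $D(t)\ge d(t)$ be its diameter. We fix $R>0$ and denote by $B_R$ the closed ball of radius $R$ about the origin.

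\begin{Definition}
For $0<\varepsilon\le1/2$, the consensus time $\TT_\varepsilon$ is the infimum of the $T\ge0$ such that every global classical solution of \eqref{model} with $\mathcal S(0)\subset B_R$ satisfies $d(t)\le\varepsilon D(0)$ for all $t\ge T$.
\end{Definition}

It is proved in \cite{CP} that $d(t)\to0$, and different leading groups are compared there numerically. We ask \emph{which numbers of leaders make consensus fastest}. The answer is expressed through
\begin{equation}\label{scales}
T_X:=\frac{N^2}{kh},\qquad T_Y:=\frac{M(M+k)}{kh},\qquad \varrho:=\frac{\tau}{T_X}=\frac{kh\tau}{N^2}.
\end{equation}
Up to constants, $T_X$ and $T_Y$ are the times each population needs to absorb a message from the other. With few leaders these times are long. With many leaders, each population adopts the other's old opinion before its own has arrived, and the two keep exchanging positions.

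We prove the following, with constants independent of $N,M,k,h,\tau$.
\begin{enumerate}
\item With no further assumption, $\TT_\varepsilon=O(\tau)$ if and only if $T_Y\lesssim\tau\lesssim T_X$. For $1\le\tau\le N^2$, the choice $k=h\approx M/\sqrt\tau$ minimizes $\TT_\varepsilon$ up to a constant factor (Theorem \ref{main} and Corollary \ref{rule}).
\item Suppose that the influence functions are locally Lipschitz, and that either $d=1$ or $\phi,\phi^*$ are constant on the diagonal. Then, for fixed $\varepsilon$,
\[
\TT_\varepsilon\asymp\frac{M(M+k)}{kh}+\tau+\frac{k^2h^2\tau^3}{N^4}
\]
(Theorem \ref{lip}). This covers Lipschitz functions of the distance in every dimension.
\item For continuous functions, the factor lost through excess leaders is at most $Ce^{C\varrho}$. If $d\ge2$, no bound $e^{o(\varrho)}$ holds for all such functions (Theorem \ref{rough}).
\item For two equal populations with $k=h$ and functions constant on the diagonal, the decay rate is maximal for $k\sim(0.527\ldots)N/\sqrt{\phi_0\tau}$ when $1\ll\tau\ll N^2$. Here $\phi_0$ is the diagonal value of the coupling (Theorem \ref{exact}).
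\end{enumerate}

The closest estimates we know do not detect the number of leaders. The contraction constant in \cite{CP} contains the factor $N^{-4}e^{-C\tau}$. The one in \cite{CCP}, on a graph of depth three like ours, contains $N^{-3}e^{-C\tau}$. The rate in \cite{ChCP} is independent of the number of agents, but there the leaders influence everybody and ignore the followers. Clusters linked by delayed leaders also appear in the linear algorithm of \cite{PDN}. Fewer links are known to be advantageous when an agent's own state is delayed, which can cause instability \cite{OM}, and when the delay grows with the number of links \cite{BG}. Neither mechanism is present in \eqref{model}. Finally, the time scale $\tau^3$ is familiar in equations with a long delay \cite{YG}, and exponentially long transients are known for bistable delayed feedback, see \cite{PGMP} and its references.

Section \ref{prel} collects estimates that are uniform in the parameters. Section \ref{cons} identifies the optimal range for $k$ and $h$, and Section \ref{excess} measures the cost of exceeding it. Section \ref{twin} treats equal populations and interprets the results.

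\section{Preliminaries}\label{prel}

The letters $c,C$, and the constants in $\asymp$ and $O(\cdot)$, denote positive numbers that depend only on $R$ and on the influence functions. All data lie in $B_R$. We let $\Gamma>0$ and $\Lambda$ be lower and upper bounds for the four functions on $B_R\times B_R$. Note that
\[
T_X\ge1,\qquad 1\le T_Y\le 2T_X,\qquad N/2\le n_i\le 2N,
\]
and that, after division by $n_i$ or $n_i^*$, the weights in each equation add up to at most $\Lambda$.

The first lemma is the maximum principle \cite[Lemma 2.1]{CP}, applied from time $s$. Its proof only uses that the weights are bounded and nonnegative.

\begin{Lemma}\label{hull}
For $0\le s\le t$, the set $\mathcal S(t)$ lies in the convex hull of $\mathcal S(s)$. In particular, $D$ is nonincreasing.
\end{Lemma}

Together with Peano's theorem for delay equations \cite{HV}, this shows that solutions exist and extend globally. We do not need uniqueness.

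Given a solution and a unit vector $e$, choose $b$ so that $u_i=\langle x_i,e\rangle-b$ and $v_j=\langle y_j,e\rangle-b$ take values in $[0,D(0)]$. We call $(u,v)$ and $(D(0)-u,D(0)-v)$ the two \emph{nonnegative projections} along $e$. Both solve the linear system whose weights are those of the given solution. We write
\[
\underline u=\min_iu_i,\qquad \underline v=\min_jv_j,\qquad \bar u=\frac{\sum_in_iu_i}{\sum_in_i}.
\]
As in \cite{Has,CP}, we propagate lower bounds for projections. To avoid losing powers of $N$, we move a whole population at once, using barriers in which leaders and followers differ by a small gap.

\begin{Lemma}\label{harnack}
Every nonnegative projection satisfies
\begin{align}
\underline u(t+1)&\ge c\,\bar u(t), &&t\ge0,\label{H1}\\
\underline u(t)&\ge c\,e^{-C(t-s)/T_X}\,\underline u(s), &&t\ge s\ge0,\label{H2}\\
\underline v(t)&\ge c\min_{[t-\tau-T_Y,\,t-\tau]}\underline u, &&t\ge\tau+T_Y.\label{H3}
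\end{align}
\end{Lemma}

\begin{proof}
We use the comparison principle for linear ordinary differential systems with nonnegative off-diagonal coefficients.

\emph{Step 1.} We have $\dot u_i\ge-\Lambda u_i+\frac{\Gamma}{2N}\sum_{j\ne i}u_j$. Hence each $e^{\Lambda t}u_j$ is nondecreasing, and
\[
u_i(t+1)\ge e^{-\Lambda}\Big(u_i(t)+\frac\Gamma{2N}\sum_{j\ne i}u_j(t)\Big).
\]
Since $\bar u\le\frac4N\sum_ju_j$, this gives \eqref{H1}.

\emph{Step 2.} Drop the nonnegative terms $v_j^\tau$ from the equations for $u$. Put
\[
\theta=\frac{2\Lambda h}{\Gamma N},\qquad \mu=\frac{2\Lambda k\theta}{N}=\frac{4\Lambda^2}{\Gamma T_X},\qquad f(t)=e^{-\mu(t-s)}.
\]
Assign the value $f$ to the leaders and $(1+\theta)f$ to the followers. The velocity prescribed by a follower's equation is at least $-\frac{2\Lambda k}N\theta f\ge-\mu(1+\theta)f$. For a leader it is at least
\[
\Big(\frac{\Gamma(N-k)}{2N}\theta-\frac{\Lambda h}N\Big)f=-\frac{\Gamma k\theta}{2N}f\ge-\mu f.
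\]
So this is a subsolution. Multiplying it by $\underline u(s)/(1+\theta)$, and noting that $\theta\le2\Lambda/\Gamma$, we get \eqref{H2}.

\emph{Step 3.} By linearity we may assume that the minimum in \eqref{H3} is $1$. Put $t_0=t-T_Y$ and $\nu=k/(M+k)$. On $[t_0,t]$, replacing each $u_j^\tau$ by $1$ can only decrease the right-hand sides for $v$. In particular the leaders satisfy $\dot v_i\ge-\Lambda v_i+\Gamma\nu$, so that $v_i(t_0+\frac12)\ge\frac12\Gamma e^{-\Lambda}\nu$.

For a small constant $c_1\le\frac12\Gamma e^{-\Lambda}$, set $\theta=c_1\nu$ and $\mu=\Gamma\theta h/M=c_1\Gamma/T_Y$. At time $t_0+\frac12+s\le t$, assign the value $\mu s$ to the followers and $\theta+\mu s$ to the leaders. A follower's prescribed velocity is at least $\Gamma h\theta/M=\mu$. If $c_1$ is small enough, a leader's is at least
\[
-\Lambda\theta+\Gamma\nu(1-c_1-c_1\Gamma)\ge c_1\Gamma\nu\ge\mu.
\]
Therefore $\underline v(t)\ge\mu(T_Y-\frac12)\ge c_1\Gamma/2$.
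\end{proof}

For $p\in B_R$, the \emph{system frozen at $p$} is \eqref{model} with the influence functions replaced by their values $\psi_0,\psi_0^*,\phi_0,\phi_0^*$ at $(p,p)$.

\begin{Lemma}\label{freeze}
Fix $T>0$, and let $p$ lie in the convex hull of $\mathcal S(0)$. On $[0,T]$, a solution of \eqref{model} differs from the solution of the frozen system with the same data by $o(D(0))$ as $D(0)\to0$, uniformly over data in $B_R$.
\end{Lemma}

\begin{proof}
The difference solves the frozen system with zero data and a forcing term. By Lemma \ref{hull} and uniform continuity, the forcing is $o(D(0))$. Gr\"onwall's inequality concludes the proof.
\end{proof}

In the frozen system, let $x,y$ be the means over the two groups of leaders, and $\tilde x,\tilde y$ the means over the two groups of followers. They solve
\begin{equation}\label{red}
\begin{aligned}
\dot x&=\alpha(\tilde x-x)+\beta(y^\tau-x), &\qquad \dot{\tilde x}&=\gamma(x-\tilde x),\\
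\dot y&=\alpha^*(\tilde y-y)+\beta^*(x^\tau-y), & \dot{\tilde y}&=\gamma^*(y-\tilde y),
\end{aligned}
\end{equation}
where
\[
\alpha=\frac{\psi_0(N-k)}{N+h-1},\qquad \beta=\frac{\phi_0h}{N+h-1},\qquad\gamma=\frac{\psi_0k}{N-1}.
\]
Starred quantities are obtained by replacing $(N,k,h,\psi_0,\phi_0)$ with $(M,h,k,\psi_0^*,\phi_0^*)$. Conversely, a solution of \eqref{red} gives a solution of the frozen system in which each of the four groups is unanimous. Define
\begin{equation}\label{A}
\ell=\frac{\alpha+\gamma}{\beta\gamma}=\frac1{\phi_0}\Big(1+\frac{N(N-1)}{kh}\Big),\qquad
A(\zeta)=\frac\zeta\beta\Big(1+\frac\alpha{\gamma+\zeta}\Big)=\ell\zeta\,\frac{1+\zeta/(\alpha+\gamma)}{1+\zeta/\gamma},
\end{equation}
and likewise $\ell^*$ and $A^*$. Put $\sigma=\ell+\ell^*$. Then
\begin{equation}\label{sizes}
\ell\asymp\sigma\asymp T_X,\qquad 1/\gamma\le CT_X,\qquad \ell^*+1/\gamma^*\asymp T_Y.
\end{equation}
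Consequently $A$ and $A^*$ are holomorphic for $|\zeta|\le c/T_X$, and there
\begin{equation}\label{taylor}
A(\zeta)=\ell\zeta+O(T_X^2|\zeta|^2),\qquad A^*(\zeta)=\ell^*\zeta+O(T_X^2|\zeta|^2).
\end{equation}
Substitution shows that
\begin{equation}\label{mode}
x=e^{\zeta t},\qquad\tilde x=\frac{\gamma\,x}{\gamma+\zeta},\qquad y=\frac{e^{-\zeta\tau}x}{1+A^*(\zeta)},\qquad\tilde y=\frac{\gamma^*y}{\gamma^*+\zeta}
\end{equation}
solves \eqref{red} exactly when
\begin{equation}\label{char}
(1+A(\zeta))(1+A^*(\zeta))=e^{-2\zeta\tau}.
\end{equation}

\section{Consensus time and number of leaders}\label{cons}

This section uses only the assumptions of \cite{CP}.

\begin{Theorem}\label{main}
For all admissible $N,M,k,h$, all $\tau>0$ and all $0<\varepsilon\le1/2$,
\[
c\,\big(T_Y+\tau+\tau\varrho^2\big)\le\TT_\varepsilon\le C\,(T_Y+\tau)\,e^{C\varrho}\log\frac1\varepsilon .
\]
\end{Theorem}

\begin{proof}
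\emph{Step 1: the upper bound.} Let $t_1=1+2\tau+T_Y$, so that $t_1/T_X\le3+2\varrho$. By \eqref{H1} and \eqref{H2}, every nonnegative projection has $\underline u\ge ce^{-C\varrho}\bar u(0)$ on $[1,t_1]$. Using \eqref{H3} as well, we find
\[
\min\{\underline u,\underline v\}\ge\kappa\,\bar u(0)\quad\text{on }[t_1-\tau,t_1],\qquad\kappa=ce^{-C\varrho}.
\]
Apply this to both projections along $e$. On that interval all $u_i,v_j$ then lie between $\kappa\bar u(0)$ and $D(0)-\kappa(D(0)-\bar u(0))$. Since $e$ is arbitrary,
\begin{equation}\label{contr}
D(t_1)\le(1-ce^{-C\varrho})D(0).
\end{equation}
By Lemma \ref{hull} this estimate can be iterated, which gives the upper bound.

For the lower bound, it is enough to find a scalar solution of \eqref{red}, frozen at $0$, with $d(t)>D(0)/2$ at some time $t\ge c(T_Y+\tau+\tau\varrho^2)$. Indeed, we can multiply its data by a small vector and apply Lemma \ref{freeze}. Let $\varrho_0\ge1$ be a large constant, fixed in the next step.

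\emph{Step 2: the case $\varrho\ge\varrho_0$.} Equation \eqref{char} holds if
\[
2\tau\zeta+\log(1+A(\zeta))+\log(1+A^*(\zeta))=2\pi i.
\]
By \eqref{taylor}, for $|\zeta|\le4/\tau$ the left-hand side is $(2\tau+\sigma)\zeta+O(\varrho^{-2})$. Rouch\'e's theorem gives a root
\[
\zeta=\frac{2\pi i}{2\tau+\sigma}+O\Big(\frac1{\tau\varrho^2}\Big).
\]
For this root, the coefficients of $e^{\zeta t}$ in \eqref{mode} are $1,1,-1,-1$, up to $O(1/\varrho)$. The real part of \eqref{mode} therefore has $D(0)\le2+O(1/\varrho)$. For $\varrho_0$ large, it satisfies
\begin{equation}\label{slow}
d(t)\ge\tfrac34\,e^{-Ct/(\tau\varrho^2)}D(0)\qquad\text{for }t\in\frac{2\pi}{\Im\zeta}\,\mathbb N.
\end{equation}
These times are at most $3\tau$ apart. So, for $\varrho_0$ large, $d(t)>D(0)/2$ at some $t\ge c\tau\varrho^2$. This suffices, because $T_Y+\tau\le3\tau\varrho^2$.

\emph{Step 3: the case $\varrho\le\varrho_0$.} Take $y=1$ on $[-\tau,0]$, $\tilde y(0)=1$ and $\tilde x(0)=0$. Let $x$ equal $1$ on $[-\tau,-\tau/2]$ and then decrease linearly to $x(0)=0$. All values stay in $[0,1]$, and $y=\tilde y=1$ on $[0,\tau/2]$.

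The gap $g=x-\tilde x$ solves $\dot g=-(\alpha+\gamma)g+\beta(y^\tau-x)$ with $g(0)=0$. Hence $|g|\le\beta/(\alpha+\gamma)$ and $|\dot{\tilde x}|\le1/\ell$. In the same way, using also $|y-\tilde y|\le1$, we get $|\dot{\tilde y}|\le\min\{1/\ell^*,\gamma^*\}$. By \eqref{sizes},
\[
d(t)\ge\tilde y(t)-\tilde x(t)\ge1-\frac{Ct}{T_X}-\frac{C(t-\tau/2)_+}{T_Y}.
\]
This exceeds $1/2$ at $t=c\min\{T_X,\tau+T_Y\}$. Since $\tau+T_Y\le(\varrho_0+2)T_X$, that time is at least $c(T_Y+\tau+\tau\varrho^2)$.
\end{proof}

\begin{Corollary}\label{rule}
Fix the influence functions, $R$ and $\varepsilon$. Then $\TT_\varepsilon\ge c\tau$ always. On any family of parameters, $\TT_\varepsilon/\tau$ is bounded if and only if
\[
\frac{M(M+k)}{kh\tau}\qquad\text{and}\qquad\frac{kh\tau}{N^2}
\]
are both bounded. If $1\le\tau\le N^2$, the choice
\begin{equation}\label{choice}
k=h=\min\big\{M-1,\lceil M/\sqrt\tau\,\rceil\big\}
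\end{equation}
gives $\TT_\varepsilon\le C\tau\log(1/\varepsilon)$.
\end{Corollary}

\begin{proof}
The first two claims follow at once from Theorem \ref{main}. For \eqref{choice} we have $M/(2\sqrt\tau)\le k\le2N/\sqrt\tau$ and $k<M$. Thus $T_Y\le8\tau$ and $\varrho\le4$.
\end{proof}

\section{The cost of too many leaders}\label{excess}

For fixed $\varepsilon$ and bounded $\varrho$, the two sides of Theorem \ref{main} have the same order. For large $\varrho$, we show that the lower bound is attained by a wide class of influence functions, and that the upper bound is nearly attained by others.

\begin{Theorem}\label{lip}
Let $\psi,\psi^*,\phi,\phi^*$ be locally Lipschitz. Assume either that $d=1$, or that $\phi(z,z)$ and $\phi^*(z,z)$ do not depend on $z$. Then, for all admissible parameters,
\[
c\,\big(T_Y+\tau+\tau\varrho^2\big)\le\TT_\varepsilon\le C\,\big(T_Y+\tau+\tau\varrho^2\big)\log\frac1\varepsilon .
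\]
\end{Theorem}

No symmetry of the functions and no smallness of the data is required. The proof uses a Lyapunov--Krasovskii functional built on an exponential, a device borrowed from parabolic equations with quadratic growth in the gradient \cite{LSU}.

\begin{proof}
By Theorem \ref{main}, we only need the upper bound for $\varrho\ge1$. In that case $\tau\ge1$ and $T_Y\le2\tau$. Fix a solution and a point $p\in\mathcal S(0)$, and write $D=D(0)$.

\emph{Step 1: an inequality for one link.} Given $L,\theta_0>0$, put $K=(L^2+1)/\theta_0$ and $q(z)=e^{K|z-p|^2}-1$. We claim that
\begin{equation}\label{key}
\theta\,\langle\nabla q(z),w-z\rangle\le q(w)-q(z)-|w-z|^2\qquad\text{if }\theta\ge\theta_0,\ |\theta-1|\le L|w-z|.
\end{equation}
Let $E=e^{K|z-p|^2}\ge1$ and $s=K(|w-p|^2-|z-p|^2)$. The left-hand side equals $E\theta(s-K|w-z|^2)$, while $q(w)-q(z)=E(e^s-1)$. Moreover,
\[
\theta s-e^s+1\le\theta\log\theta-\theta+1\le(\theta-1)^2\le L^2|w-z|^2.
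\]
Since $\theta K\ge L^2+1$, the claim follows.

Set $\omega(z,w)=\psi(z,w)/\phi(z,z)$. By the Lipschitz assumption, we can fix $L$ and $\theta_0$ so that, for all $z,w\in B_R$, inequality \eqref{key} applies to
\[
\theta=1,\qquad\theta=\frac{\omega(z,w)}{\omega(w,z)},\qquad\theta=\frac{\phi(z,w)}{\phi(z,z)},
\]
and to the starred analogues.

\emph{Step 2: dissipation.} Under either assumption there is a function $F$ with $F(p)=0$ and $\nabla F(z)=\nabla q(z)/\phi(z,z)$. Define $F^*$ in the same way from $\phi^*$. On the convex hull of $\mathcal S(0)$, the functions $q,F,F^*$ take values in $[0,CD^2]$. Consider
\[
\mathcal L(t)=\sum_in_iF(x_i)+\sum_jn_j^*F^*(y_j)+\sum_{i\le k}\sum_{j\le h}\int_{t-\tau}^t\big(q(x_i(s))+q(y_j(s))\big)\,ds .
\]
A pair $i<j$ in the first population contributes to $\dot{\mathcal L}$ the amount
\[
\omega(x_i,x_j)\langle\nabla q(x_i),x_j-x_i\rangle+\omega(x_j,x_i)\langle\nabla q(x_j),x_i-x_j\rangle\le-2\omega(x_j,x_i)|x_i-x_j|^2.
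\]
Here we factored out $\omega(x_j,x_i)$ and used \eqref{key} twice. Pairs in the second population likewise give nonpositive terms. By \eqref{key} again, the two delayed links between leaders $x_i$ and $y_j$ contribute at most
\[
q(y_j^\tau)-q(x_i)-|y_j^\tau-x_i|^2+q(x_i^\tau)-q(y_j).
\]
The four values of $q$ cancel with the derivative of the integral. Thus $\dot{\mathcal L}\le-c\,\mathcal E$, where
\[
\mathcal E=\sum_{i<j}|x_i-x_j|^2+\sum_{i\le k}\sum_{j\le h}|y_j^\tau-x_i|^2 .
\]
Both $\sum n_i$ and $\sum n_j^*$ are at most $2N^2\le2kh\tau$. Hence
\begin{equation}\label{diss}
\int_0^\infty\mathcal E\,dt\le C\mathcal L(0)\le Ckh\tau D^2.
\end{equation}

\emph{Step 3: an interval on which the barycenter hardly moves.} Let $\bar x=\sum n_ix_i/\sum n_i$. We add the equations of the first population and use $|\psi(z,w)-\psi(w,z)|\le C|z-w|$. This gives
\[
|\dot{\bar x}|\le\frac C{N^2}\big(\mathcal E+\sqrt{kh\,\mathcal E}\big).
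\]
Let $J$ be a positive integer. By \eqref{diss}, some interval $I=[s,s+5\tau]\subset[0,5J\tau]$ has $\int_I\mathcal E\le Ckh\tau D^2/J$. By the Cauchy--Schwarz inequality,
\[
\int_I|\dot{\bar x}|\,dt\le C\Big(\frac{\varrho D^2}J+\frac{\varrho D}{\sqrt J}\Big).
\]
Since $D\le2R$, this is at most $D/4$ if $J=\lceil C_1\varrho^2\rceil$ with $C_1$ large.

\emph{Step 4: contraction.} Fix a unit vector $e$. One of the two nonnegative projections along $e$ has $\bar u(s)\ge D/2$, and therefore $\bar u\ge D/4$ on $I$. By \eqref{H1}, $\underline u\ge cD$ on $[s+1,s+5\tau]$. Since $1+\tau+T_Y\le4\tau$, inequality \eqref{H3} gives $\underline v\ge cD$ on $[s+4\tau,s+5\tau]$. On this last interval, the projection thus takes all its values in $[cD,D]$. As $e$ is arbitrary,
\[
D(5J\tau)\le D(s+5\tau)\le(1-c)D.
\]
Iteration completes the proof.
\end{proof}

The Lipschitz assumption cannot be weakened to continuity, no matter how the parameters make $\varrho$ large.

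\begin{Theorem}\label{rough}
Let $d\ge2$ and $\psi=\psi^*=\phi^*=1$. Take any admissible sequence $(N_n,M_n,k_n,h_n,\tau_n)$ with $\varrho_n\to\infty$, and any positive sequence $\delta_n\to0$. There is a continuous function $\phi$, with values in $[\frac12,\frac32]$ and equal to $1$ on the diagonal, for which the $n$-th system has
\[
\TT_{1/2}\ge\tau_ne^{\delta_n\varrho_n}\qquad\text{for all large }n.
\]
\end{Theorem}

\begin{proof}
It is enough to treat $d=2$. We first obtain slow solutions with a weight that depends on time, and then realize that weight as a function of the opinions. Put $\eta_n=(\delta_n+1/\varrho_n)^{1/2}$. We omit the index $n$ in Steps 1--3 and take it large, so that $\eta\le1/2$. Denote by (L) system \eqref{red} with all four frozen values equal to $1$ and with $\beta$ replaced by $\beta\varphi(t)$.

\emph{Step 1: barriers.} Let $\kappa=c_0\eta/T_X$, and define, with sums over both signs,
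\begin{align*}
U(s)&=\sum_\pm e^{\pm\kappa s},&\tilde U(s)&=\sum_\pm\frac{\gamma\,e^{\pm\kappa s}}{\gamma\pm\kappa},\\
V(s)&=\sum_\pm\frac{e^{\pm\kappa s}}{1+A^*(\pm\kappa)},&\tilde V(s)&=\sum_\pm\frac{\gamma^*e^{\pm\kappa s}}{(\gamma^*\pm\kappa)(1+A^*(\pm\kappa))}.
\end{align*}
For a small constant $c_0$, all coefficients lie in $[\frac12,\frac32]$. We have the identities
\begin{equation}\label{bar1}
\tilde U'=\gamma(U-\tilde U),\qquad V'=\alpha^*(\tilde V-V)+\beta^*(U-V),\qquad\tilde V'=\gamma^*(V-\tilde V).
\end{equation}
By \eqref{taylor}, both $\beta^{-1}(U'-\alpha(\tilde U-U))$ and $V(s+\sigma)-U(s)$ equal
\[
2\ell\kappa\sinh\kappa s+O(\kappa^2T_X^2)\cosh\kappa s .
\]
Therefore, with $\Phi(s)=1-\eta\tanh\kappa s$,
\begin{equation}\label{bar2}
\begin{split}
\frac{U'-\alpha(\tilde U-U)}\beta-\Phi\cdot\big(V(s+\sigma)-U-1\big)
&\ge2\ell\kappa\eta\,\frac{\sinh^2\kappa s}{\cosh\kappa s}-C\kappa^2T_X^2\cosh\kappa s+\frac12\\
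&\ge\frac12-2\ell\kappa\eta\ge0 .
\end{split}
\end{equation}
Here $c_0$ is chosen so that $C\kappa^2T_X^2\le2\ell\kappa\eta\le1/2$, which is possible because $\ell\asymp T_X$.

\emph{Step 2: a slow solution of} (L). Put
\[
t_m=-\tau/2+m(2\tau+\sigma),\qquad t_m'=t_m-\tau,\qquad\chi=2e^{-\kappa\tau/4}.
\]
For $m\ge1$ and $|s|\le\tau/4$, set $\varphi(t_m+s)=\varphi(t_m'+s)=\Phi(s)$. These intervals are disjoint, and we extend $\varphi$ continuously with $|\varphi-1|\le\eta$. Consider the scalar solution of (L) with constant data $x=\tilde x=0$, $y=\tilde y=1$. It takes values in $[0,1]$. For $|s|\le\tau/4$, consider the statements
\[
(X_m):\ x(t_m+s)\le\chi\,(U(s)+m),\qquad (Y_m):\ y(t_m+\tau+s)\le\chi\,(V(s)+m).
\]
For $|s|\ge\tau/4$, each of $\chi U,\chi\tilde U,\chi V,\chi\tilde V$ is at least $1$. So the inequalities are automatic there, and the barriers dominate the solution at $s=-\tau/4$.

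Statement $(X_0)$ holds by the choice of data. If $(X_m)$ holds, then \eqref{bar1} shows that $\chi(V+m,\tilde V+m)$ is a supersolution for $(y,\tilde y)$, and $(Y_m)$ follows. If $(Y_m)$ holds, then
\[
y(t_{m+1}+s-\tau)=y(t_m+\tau+s+\sigma)\le\chi\,(V(s+\sigma)+m).
\]
By \eqref{bar1} and \eqref{bar2}, $\chi(U+m+1,\tilde U+m+1)$ is then a supersolution for $(x,\tilde x)$, and $(X_{m+1})$ follows. Hence $x(t_m)\le\chi(m+2)$ for all $m$.

The same induction applies to one minus the solution, with $t_m'$ in place of $t_m$, starting from $(Y_0)$. It gives $1-y(t_m)\le\chi(m+3)$. Take $m=\lceil e^{\delta\varrho}\rceil$. Since $\kappa\tau=c_0(\delta\varrho+1)/\eta$, we have $\chi m\to0$ as $n\to\infty$. Thus, for large $n$, the time $t_*=t_m$ satisfies
\begin{equation}\label{tstar}
t_*\ge\tau e^{\delta\varrho},\qquad y(t_*)-x(t_*)>3/4 .
\end{equation}

\emph{Step 3: general position.} We now take planar data in (L) and put $\Pi(t)=(x(t),y(t-\tau))\in\RR^4$. We claim that, for a dense set of data, $\Pi$ is injective on $[0,t_*]$ and avoids the diagonal. The argument is a dimension count, as in Whitney's embedding theorem.

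The state at time $t$ consists of $x,y$ on $[t-\tau,t]$ and $\tilde x(t),\tilde y(t)$, with the supremum norm. For $0<t-s\le\tau$, the bounded linear map from states at $s$ to states at $t$ has dense range. Indeed, given a $C^1$ state at $t$, solve the followers' equations backwards on $[s,t]$. The leaders' equations then determine $x,y$ on $[s-\tau,t-\tau)$. This history may jump at $t-\tau$. Removing the jump by a bounded change on a short interval to its left alters the state at $t$ arbitrarily little. By composition, the states reachable from time $0$ are dense at every time.

Fix $0\le t<t'$ and consider two scalar states at time $t$. In the first, $y$ has a narrow spike of height $1$ at $t-\tau$ and everything else vanishes. Then $\Pi(t)-\Pi(t')$ is arbitrarily close to $(0,1)$. In the second, $\tilde x(t)=1$ and everything else vanishes. Then $x(t)=0<x(t')$. So $\Pi(t)-\Pi(t')$ maps scalar states onto $\RR^2$. By density, it maps planar initial data onto $\RR^4$.

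Choose a four-dimensional space $Z$ of Lipschitz data on which this map is invertible. It remains invertible for all pairs of times in a compact neighborhood $Q$ of $(t,t')$. Given a Lipschitz datum, the perturbations in $Z$ that produce a coincidence at some pair in $Q$ form a Lipschitz image of $Q\subset\RR^2$. This is a null set in $Z$. Hence the data with no coincidence on $Q$ are dense, and they clearly form an open set.

The spike also shows that $y(t-\tau)-x(t)$ maps planar data onto $\RR^2$. The same count, with one time variable and a two-dimensional $Z$, shows that the data avoiding the diagonal on a small compact neighborhood of $t$ are open and dense. Countably many neighborhoods cover all cases, so Baire's theorem proves the claim.

\emph{Step 4: definition of $\phi$.} For each large $n$, take planar data whose first coordinate is $R/2$ times the datum of Step 2, and whose second coordinate is the constant $2^{-n}R$. Perturb them slightly as in Step 3. They remain in $B_R$, and by \eqref{tstar} we still have $d(t_*)>D(0)/2$.

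By the maximum principle, we can also arrange that the second coordinate $x^{(2)}$ of the $n$-th solution stays within $2^{-n}R/10$ of $2^{-n}R$. The compact arcs $\Pi_n([0,t_{*,n}])$ are then disjoint, miss the diagonal, and accumulate only on the hyperplane $\{x^{(2)}=0\}$.

Set $\phi(\Pi_n(t))=\varphi_n(t)$, and set $\phi=1$ on the diagonal and on that hyperplane. Since $\eta_n\to0$, this is a continuous function on a closed set. Tietze's theorem extends it to $\RR^4$ with values in $[\frac12,\frac32]$. The $n$-th solution of (L) now solves \eqref{model} up to time $t_{*,n}$, and it can be continued globally. Hence $\TT_{1/2}\ge t_{*,n}$.
\end{proof}

\section{Equal populations and interpretation}\label{twin}

Corollary \ref{rule} locates the best number of leaders up to constants. In the symmetric case the constant can be computed, if speed is measured by the decay rate. For given parameters, let $\lambda$ be the supremum of the $\mu$ such that $e^{\mu t}d(t)/D(0)$ is bounded, uniformly over $t\ge0$ and over solutions with data in $B_R$ and $D(0)>0$. Let
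\[
r_0=0.2784\ldots\qquad\text{be the solution of}\qquad r_0e^{1+r_0}=1 .
\]

\begin{Theorem}\label{exact}
Let $N=M$ and $k=h$. Assume that $\psi(z,z)=\psi^*(z,z)=\psi_0$ and $\phi(z,z)=\phi^*(z,z)=\phi_0$ for all $z$. Along any sequence of parameters with $\tau\to\infty$, we have $\limsup\tau\lambda\le1+r_0$, and
\[
\tau\lambda\to1+r_0\qquad\text{if and only if}\qquad\frac{\phi_0k^2\tau}{N^2}\to r_0 .
\]
In particular, if $\tau\to\infty$ and $N^2/\tau\to\infty$, every $k$ that maximizes $\lambda$ satisfies
\[
k\sim\sqrt{r_0}\,\frac{N}{\sqrt{\phi_0\tau}} .
\]
\end{Theorem}

\begin{proof}
\emph{Step 1: reduction to characteristic roots.} The frozen system does not depend on $p$, and \eqref{char} splits into
\begin{equation}\label{pm}
1+A(\zeta)=\pm e^{-\zeta\tau}.
\end{equation}
A root with the minus sign gives $y=-x$ in \eqref{mode}. By Lemma \ref{freeze}, any uniform decay estimate for \eqref{model} passes to the frozen system. Hence $\lambda\le-\Re\zeta$ for each such root.

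Conversely, let $0<\mu<\min\{\psi_0,\phi_0,\gamma\}$, and suppose that the only root of \eqref{pm} with $\Re\zeta\ge-\mu$ is the simple root $0$. By the spectral decomposition for linear retarded equations \cite[Chapter 7]{HV}, solutions of \eqref{red} tend to constants at rate $\mu$, uniformly on bounded sets of data. In the frozen system, differences within each of the four groups decay at rate at least $\min\{\psi_0,\phi_0\}$. So, given $\mu'<\mu$, there is $T$ such that $D(T)\le\frac12e^{-\mu'T}D(0)$ for the frozen system. By Lemma \ref{freeze}, $D(T)\le e^{-\mu'T}D(0)$ holds for \eqref{model} whenever $D(0)$ is small. By \eqref{contr}, all solutions reach this regime within a common time. Thus $\lambda\ge\mu$.

\emph{Step 2: a limit equation.} For $r>0$ consider
\begin{equation}\label{lim}
1+z/r=\pm e^{-z},\qquad\text{that is,}\qquad we^w=\pm re^r,\quad w=z+r .
\end{equation}
We claim that, for $r\ne r_0$, the equation with the minus sign has a root with $\Re z>-1-r_0$. If $r<r_0$, then $re^r<1/e$, and there is a real root $w\in(-1,0)$.

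If $r>r_0$, we use the standard parametrization from the theory of the Lambert function \cite{W}. For $0<\theta<\pi$, let $w=-\theta\cot\theta+i\theta$. Then $|w|=\theta/\sin\theta>1$, and $we^w=-|w|e^{\Re w}$ runs from $-1/e$ to $-\infty$. So some $\theta$ gives a root. The inequality $\theta\cot(\theta/2)\le2$ reads $\Re w\ge|w|-2$. Hence $\Re w>-1-r_0+r_0|w|$, and
\[
re^r=|w|e^{\Re w}>r_0|w|\,e^{r_0|w|}.
\]
It follows that $r>r_0|w|$. Thus $e^{\Re z}=r/|w|>r_0=e^{-1-r_0}$, as claimed.

For $r=r_0$, equation \eqref{lim} becomes $w=\pm e^{-1-w}$. It has the simple root $w=r_0$ for the plus sign, and the root $w=-1$ for the minus sign. A different root $w'$, for the same sign and with $\Re w'>-1$, would give
\[
|w-w'|=|e^{-1-w}-e^{-1-w'}|<|w-w'|.
\]
So $z=0$ is the only root with $\Re z>-1-r_0$, and $z=-1-r_0$ is a root for the minus sign.

\emph{Step 3: passage to the limit.} Passing to subsequences, we may assume that $\phi_0\varrho\to r\in[0,\infty]$. If $r=\infty$, then \eqref{slow} gives $\tau\lambda\to0$.

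If $r=0$, then $\ell/\tau\to\infty$. By \eqref{A}, $A(-s)\le-\ell s$ for $0<s<\gamma$, and $A(-s)\to-\infty$ as $s\uparrow\gamma$. So $1+A(-s)+e^{s\tau}$ eventually has a zero with $0<s<\min\{\gamma,1/\tau\}$. Thus $\tau\lambda\le1$.

If $0<r<\infty$, then $N\to\infty$, $\ell/\tau\to1/r$ and $\gamma\tau\ge\psi_0\sqrt{\varrho\tau}\to\infty$. By \eqref{A}, $A(z/\tau)\to z/r$ locally uniformly. Hurwitz's theorem and Steps 1 and 2 give $\limsup\tau\lambda\le1+r_0$, with strict inequality if $r\ne r_0$.

Finally, let $r=r_0$. A root of \eqref{pm} with $\Re\zeta\ge-2/\tau$ has $|A(\zeta)|\le1+e^2$. Once $\gamma\tau\ge4$, formula \eqref{A} also gives $|A(\zeta)|\ge\frac14\min\{\ell|\zeta|,\ell\gamma\}$. Since $\ell\gamma\to\infty$, the numbers $\tau\zeta$ stay bounded. By Hurwitz's theorem, for each $0<\mu<1+r_0$ the only root with $\Re\zeta\ge-\mu/\tau$ is eventually the simple root $0$. Step 1 then gives $\tau\lambda\to1+r_0$.

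If $N^2/\tau\to\infty$, there are admissible integers $k$ with $\phi_0\varrho\to r_0$. Any maximizers therefore have $\tau\lambda\to1+r_0$, which proves the last claim.
\end{proof}

The model was proposed in \cite{CP} for communities seeking agreement on matters such as environmental policy. Consider two communities of size $N$, with $1\le\tau\le N^2$. By Theorem \ref{main}, a single spokesperson on each side requires, in the worst case, a time of order at least $N^2$. Letting all agents but one act as leaders requires a time of order at least $\tau^3$. Delegations made of a fraction of about $\tau^{-1/2}$ of each community need only a time of order $\tau$, that is, a bounded number of exchanges. These three statements hold for every fixed choice of the influence functions.

The simulations in \cite{CP} that favor a strong influence on a few decision-makers use a one-way coupling, which our positivity assumption excludes. With reciprocal coupling, strength can replace numbers only up to a point. Let $N=M$ and $k=h$, start the populations from two distinct constant opinions, and take a solution in which each of the four groups stays unanimous. Each group of followers moves at speed at most $\Lambda_0kD(0)/(N-1)$, where $\Lambda_0=\max\{\|\psi\|_\infty,\|\psi^*\|_\infty\}$. Hence $\TT_\varepsilon\ge(N-1)/(4\Lambda_0k)$. Consensus in a time of order $\tau$ therefore requires $k\gtrsim N/\tau$, however large $\phi$ and $\phi^*$ are.

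\end{document}
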